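# Worst-case limits of BFGS-like updates of constraint preconditioners along the central path

Claude

*Autonomous unpublished manuscript*

**Summary**

We determine how much can be gained by updating, rather than recomputing, the constraint preconditioner for the Karush-Kuhn-Tucker (KKT) systems of an interior point method. Our sharp bounds assume exact arithmetic, feasible and well-centered iterates, and a diagonal Hessian, as in linear programming. Errors are measured in the energy norm.

Suppose that the problem has $n$ variables, that the duality measure has been halved since the last factorization, and that the tolerance is a small constant. We prove that the three BFGS-like procedures of Bergamaschi, De Simone, di Serafino and Martínez need $\Theta(n/\sqrt{\log n})$ conjugate gradient iterations in the worst case, whatever their memory. The preconditioner without updates needs the same order. The same updating formula, applied to different vectors, needs only $O(n^{2/3})$ products with the constraint matrix and its transpose, setup included. No method that accesses this matrix only through such products can do better, even with randomization. More generally, for a reduction of the duality measure by a factor $\tau\ge2$ and a tolerance $\varepsilon\le10^{-6}$, the optimal number of products is $\Theta(\min\{n,(\tau n^2\log(1/\varepsilon))^{1/3}\})$.

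**KEYWORDS**

BFGS-like updates, central path, constraint preconditioners, KKT linear systems, lower bounds

## 1 | INTRODUCTION

We are concerned with the linear algebra of primal-dual interior point (IP) methods for the problem

$$\text{minimize } \tfrac12x^TQx+c^Tx\quad\text{subject to } Ax=b,\ x\ge0, \tag{1}$$

where $Q\in\mathbb R^{n\times n}$ is symmetric positive semidefinite and $A\in\mathbb R^{m\times n}$ has full row rank. A pair $(x,z)>0$ is feasible if $Ax=b$ and $Qx+c-z\in\operatorname{range}(A^T)$. Its duality measure is $\mu=x^Tz/n$. A feasible pair is *$\gamma$-centered* if $x_iz_i\ge\gamma\mu$ for all $i$, and *central* if this holds with $\gamma=1$. At a feasible pair, a search direction is obtained from the KKT system

$$Hu=d,\qquad H=\begin{bmatrix}G&A^T\\A&0\end{bmatrix},\quad u=\begin{bmatrix}u_1\\u_2\end{bmatrix},\quad d=\begin{bmatrix}d_1\\0\end{bmatrix}, \tag{2}$$

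where $G=Q+\Theta$ and $\Theta=\operatorname{diag}(z_i/x_i)$. At a central pair, the Newton step toward another central pair has $d_1$ proportional to $z$ [3]. We call (2) with $d_1=z$ the *Newton system*.

A constraint preconditioner (CP) replaces $G$ by an approximation, here its diagonal, and allows (2) to be solved by the preconditioned conjugate gradient (PCG) method [4,5]. To save factorizations, Bergamaschi et al. [1] keep a "seed" CP from an earlier iterate and correct it by a BFGS-like formula of rank $2q$, which extends that of Gratton et al. [2]. They build the correction from PCG directions. They prove that it adds $q$ unit eigenvalues and does not worsen the bounds on the others. Their analysis does not say how many iterations are saved, or how many could be saved by another use of the seed.

A different family of corrections acts on the coordinates whose scaling has changed most. It goes back to Karmarkar's partial updating [6] and was developed for preconditioning by Baryamureeba et al. [7], Wang and O'Leary [8], and Bellavia et al. [9]. The eigenvalue bounds in [7,9] are expressed through the remaining scaling ratios. We are not aware of worst-case bounds, for either family, that are sharp in the dimension and in the progress of the IP method.

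For general linear systems, matrix-vector lower bounds are classical for deterministic methods [10]. Dereziński et al. [11] and Shamir [12] proved that randomized methods need $\Omega(\kappa\log(1/\varepsilon))$ products at condition number $\kappa$ when the dimension is unrestricted. The bounds in [13,14] apply in small dimension but lose logarithmic factors. These results do not settle our question. The central path limits the number of badly scaled coordinates, and the solver knows which ones they are.

In this article we prove the following results. Here $Q$ is diagonal, $\gamma$ is fixed, $n$ is large, and the duality measure has decreased by a factor $\tau\ge2$ between the $\gamma$-centered seed and current pairs.

- For $e^{-\sqrt n}\le\varepsilon\le1/10$, each procedure in [1] has worst-case iteration count $\Theta(n\min\{1,\sqrt{\tau/\log n}\})$, for every $q$ (Theorems 3 and 4).
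- For $1\le q\le n/96$, the best worst-case condition number attainable by a correction of rank $2q$ is $\Theta(\tau^2(n/q)^4)$. The formula in [1] attains it when its vectors are chosen from the scaling ratios (Theorems 5 and 6).
- This choice solves (2) with $O(\min\{n,(\tau n^2\log(2/\varepsilon))^{1/3}\})$ products with $A$ and $A^T$. For $\varepsilon\le10^{-6}$, it is optimal among all randomized methods that access $A$ through such products (Theorems 5 and 7).

All three lower bounds hold at exactly central pairs of linear programs, and the first and third use the Newton right-hand side. The third rests on a matrix-vector lower bound without logarithmic loss, in a dimension proportional to the number of products (Lemma 2).

Section 2 recalls the updates and bounds the change in the scaling. Section 3 constructs the linear programs. Section 4 analyzes the procedures of [1], Section 5 presents the different choice of vectors, and Section 6 proves its optimality. Conclusions are drawn in Section 7, and two proofs are deferred to the appendices.

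We write $\|\cdot\|$ for the 2-norm, $\|v\|_M^2=v^TMv$, and $\operatorname{dist}_M$ for the associated distance. The vector of ones is $e$, the coordinate vectors are $e_i$, and $\mathcal N$ is the null space of $A$. If $u^*$ solves (2), then $u$ is an *$\varepsilon$-solution* when $\|u_1-u_1^*\|_G\le\varepsilon\|u_1^*\|_G$. Arithmetic is exact. In the sections below, implied constants are absolute and $n$ exceeds an absolute constant.

## 2 | UPDATED CONSTRAINT PRECONDITIONERS

Hats denote quantities at the seed iterate. Let $E=\operatorname{diag}(G)$ and

$$\widehat B=\begin{bmatrix}\widehat E&A^T\\A&0\end{bmatrix},\qquad \widehat P=\widehat B^{-1}.$$

Once $A\widehat E^{-1}A^T$ is factorized, applying $\widehat P$ takes one product with $A$ and one with $A^T$, as does applying $H$.

Let $S\in\mathbb R^{(n+m)\times q}$ be such that the first blocks of its columns form a basis of a subspace $\mathcal S\subseteq\mathcal N$. The update of [1] is

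$$P_{upd}=W+(I-WH)\widehat P(I-HW),\qquad W=S(S^THS)^{-1}S^T. \tag{3}$$

Its inverse differs from $\widehat B$ by a matrix of rank at most $2q$. Four procedures are compared in [1]. Each starts from $Pd$, where $P$ is its initial preconditioner.

- **FIXED** uses $\widehat P$.
- **BFGS-P** uses (3), with $S$ made of PCG directions from the previous system.
- **BFGS-C** performs $q$ iterations with $\widehat P$, updates it with the resulting directions, and restarts.
- **DOUBLE** does the same, with the BFGS-P preconditioner in place of $\widehat P$.

We collect the known properties that we need.

**Theorem 1** ([1,2]).

1. *The matrix $P_{upd}^{-1}$ is a CP. On $\mathcal N$, its (1,1) block defines the positive definite form*
$$\|v\|_G^2-\operatorname{dist}_G(v,\mathcal S)^2+\operatorname{dist}_{\widehat E}(v,\mathcal S)^2. \tag{4}$$
*If the first block of the starting guess lies in $\mathcal N$, the first blocks of the PCG iterates are the iterates of PCG for $G$ on $\mathcal N$, with preconditioner (4).*
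2. *The eigenvalues of this reduced problem are $1$, repeated $q$ times, and those of the pair of forms $\operatorname{dist}_G(\cdot,\mathcal S)^2$, $\operatorname{dist}_{\widehat E}(\cdot,\mathcal S)^2$ on $\mathcal N/\mathcal S$. The latter interlace the eigenvalues of $(G,\widehat E)$ on $\mathcal N$.*
3. *BFGS-C generates the same iterates as FIXED, and DOUBLE the same as BFGS-P.*

Item 1 restates Theorems 1 and 3 and formula (27) of [1]. Item 2 follows by splitting $\mathcal N$ into $\mathcal S$ and its $G$-orthogonal complement, and the interlacing is [2, Theorem 3.4]. Item 3 is [1, Theorem 6], applied to each of the two initial preconditioners.

We measure the change in the scaling by

$$\Delta=\sum_{i=1}^n\varphi(\delta_i),\qquad \delta_i=E_{ii}/\widehat E_{ii},\qquad \varphi(t)=\sqrt t+1/\sqrt t-2 .$$

The function $\varphi$ vanishes at $1$, increases on $[1,\infty)$, and satisfies $\varphi(1/t)=\varphi(t)$. The next lemma uses the standard monotonicity argument for the central path (see, e.g., [15]).

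**Lemma 1.** *If the seed and current pairs are $\gamma$-centered and $\tau=\widehat\mu/\mu\ge1$, then $\Delta\le2n\sqrt\tau/\gamma$.*

*Proof.* Feasibility gives $(x-\widehat x)^T(z-\widehat z)=(x-\widehat x)^TQ(x-\widehat x)\ge0$. With $r_i=\Theta_{ii}/\widehat\Theta_{ii}$, it follows that

$$\gamma\sqrt{\mu\widehat\mu}\,\sum_i\left(\sqrt{r_i}+1/\sqrt{r_i}\right)\le\widehat x^Tz+x^T\widehat z\le n(\mu+\widehat\mu).$$

Since $Q_{ii}\ge0$, the ratio $\delta_i$ lies between $1$ and $r_i$. Hence $\varphi(\delta_i)\le\varphi(r_i)$, and the bound follows. □

## 3 | CENTRAL PATHS WITH PRESCRIBED SCALINGS

We now prove a converse of Lemma 1. Up to constants, any change of scaling allowed by the lemma occurs on a central path, repeatedly, and can carry a fixed fraction of the Newton direction. Let

$$\tau\ge2,\qquad s\ge1,\qquad \tau^{s-1}\le\sqrt n,\qquad \mu_j=\tau^{-j}\quad(0\le j\le s), \tag{5}$$

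and let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_\ell)$ be positive definite, with

$$\ell\le\frac n{16s},\qquad \sum_i\varphi(\lambda_i)\le\frac{n\sqrt\tau}{800}. \tag{6}$$

Let $\Lambda_j$ be block diagonal with $s$ blocks of order $\ell$, the $j$th equal to $\Lambda$ and the others equal to $I$. In particular, $\Lambda_0=I$.

**Theorem 2.** *Assume (5) and (6). There are positive vectors $x_j,z_j$ $(0\le j\le s)$, a unit vector $w$ outside $\mathcal N_0=\operatorname{span}\{x_j-x_0\}$, and a matrix $V\in\mathbb R^{n\times s\ell}$ with orthonormal columns, such that*

$$V^Tw=V^Tx_j=V^Tz_j=0,\qquad \Theta_jV=V\Lambda_j,$$

*and the following holds. Let $\mathcal M$ be any subspace of $\mathbb R\times\mathbb R^{s\ell}$, let $A$ have null space*

$$\mathcal N=\mathcal N_0+\{\xi w+Vv:(\xi,v)\in\mathcal M\},$$

*and set $Q=0$, $b=Ax_0$, $c=z_0$.*

1. *Each $z_j-z_0$ is orthogonal to $\mathcal N_0$, $w$ and $\operatorname{range}(V)$, and $(x_j,z_j)$ is central with duality measure $\mu_j$.*
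2. *Suppose that $v_j$ minimizes $\|v\|_{\Lambda_j}$ subject to $(1,v)\in\mathcal M$, and that $\eta=\mu_j\|v_j\|_{\Lambda_j}^2>0$. Then the solution of the Newton system at $(x_j,z_j)$ satisfies*
$$\|u_1^*\|_G\le\sqrt{\mu_jn},\qquad V^Tu_1^*=\xi v_j,\qquad \xi\ge\frac{\mu_j\sqrt n}{2(1+\eta)}. \tag{7}$$

*Proof.* We specify the diagonal $\theta_j$ of $\Theta_j$ and set $x_j=\sqrt{\mu_j/\theta_j}$ and $z_j=\sqrt{\mu_j\theta_j}$, componentwise. Let $n'=\lfloor n/2\rfloor$. On the last $n-n'$ coordinates we take $\theta_j=1/\mu_j$, so that $x_j=\mu_j$ and $z_j=1$ there. Let $w$ be the normalized indicator vector of these coordinates.

Among the first $n'$ coordinates we reserve:

- (a) for each $j\ge1$ and $i\le\ell$, two twin coordinates with $\theta_j=\lambda_i$;
- (b) for each $0\le j<k\le s$, one coordinate with $\theta_j=R_{jk}$ and $\theta_k=1/R_{jk}$;
- (c) for each $j\ge0$, one coordinate with $\theta_j=1/f_j$.

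For each of these we reserve a mirror coordinate, on which every $\theta_j$ takes the reciprocal value. All unspecified values are $1$. This uses $4s\ell+(s+1)(s+2)\le n'$ coordinates, because $s\le\log_2n$. The columns of $V$ are the vectors $(e_{i'}-e_{i''})/\sqrt2$ for the twins $i',i''$ in (a). The stated relations for $V$ follow.

Set $\Delta_0=n'\varphi(\tau)\ge n\sqrt\tau/25$. Writing $r_{jk}=r_{kj}=\varphi(R_{jk})$, we define $R_{jk}\ge1$ and then $f_j\ge1$ by

$$2r_{jk}^2+4r_{jk}=n'\varphi(\mu_j/\mu_k)-\Delta_0,\qquad 2\varphi(f_j)+2\sum_{k\ne j}r_{jk}+4\sum_i\varphi(\lambda_i)=\frac{\Delta_0}2,$$

where the sum over $i$ is omitted for $j=0$. By (5), $\tau^{s/2}\le n^{1/4}\sqrt\tau$, so $r_{jk}\le n^{5/8}\tau^{1/4}$. Together with (6), this shows that the second and third terms of the last equation are each at most $\Delta_0/8$. Thus $f_j$ exists, and $\sqrt{f_j}-1\ge\varphi(f_j)\ge\Delta_0/8$.

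Since $\varphi(R^2)=\varphi(R)^2+4\varphi(R)$, for $j\ne k$ we get

$$\sum_{i\le n'}\varphi(\theta_{k,i}/\theta_{j,i})=\frac{\Delta_0}2+\frac{\Delta_0}2+2r_{jk}^2+4r_{jk}=n'\varphi(\mu_j/\mu_k).$$

By the mirror symmetry, $\sum_{i\le n'}\sqrt{\theta_{k,i}/\theta_{j,i}}=n'+\frac12n'\varphi(\mu_j/\mu_k)$. Therefore, for all $j$ and $k$,

$$x_j^Tz_k=\tfrac12n'(\mu_j+\mu_k)+(n-n')\mu_j. \tag{8}$$

This is a function of $j$ plus a function of $k$, so $(x_j-x_0)^T(z_k-z_0)=0$. Also $w^T(z_k-z_0)=0$ and $V^T(z_k-z_0)=0$. Hence $z_k-z_0\in\operatorname{range}(A^T)$, and item 1 follows.

Now fix $j$, let $X=\operatorname{diag}(x_j)$, and let $\Pi$ be the orthogonal projector onto $X^{-1}\mathcal N_0$. This space is spanned by

$$a_k=\sqrt{\mu_j/\mu_k}\,(X^{-1}x_k-e)=\sqrt{\theta_j/\theta_k}-\sqrt{\mu_j/\mu_k}\,e,\qquad k\ne j.$$

By (8), $|e^Ta_k|\le n\tau^{s/2}$. Restrict the matrix with columns $a_k$ to the coordinates of type (c) with index different from $j$. The result is $\operatorname{diag}(\sqrt{f_k}-1)$ plus a matrix with entries bounded by $\tau^{s/2}$. Its smallest singular value is therefore at least $\Delta_0/8-s\tau^{s/2}\ge\Delta_0/16$. This shows that $w\notin\mathcal N_0$ and that

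$$\|\Pi e\|\le16n\sqrt s\,\tau^{s/2}/\Delta_0\le400\sqrt s\,n^{1/4}\le\sqrt n/5 .$$

Since $G=\mu_jX^{-2}$ and $z_j=\mu_jX^{-1}e$, the vector $u_1^*$ minimizes $\|X^{-1}u_1-e\|$ over $\mathcal N$. This gives the first bound in (7). The range of $X^{-1}V$ is orthogonal to $e$, $w$ and $X^{-1}\mathcal N_0$, so for a given $\xi$ the optimal $v$ is $\xi v_j$. With $t=\xi/\mu_j$, it remains to minimize $\|(I-\Pi)(e-tw)\|^2+\eta t^2$. The minimizer is

$$t=\frac{w^T(I-\Pi)e}{\|(I-\Pi)w\|^2+\eta}\ge\frac{\sqrt{n/2}-\sqrt n/5}{1+\eta}\ge\frac{\sqrt n}{2(1+\eta)}.\qquad\square$$

## 4 | UPDATES BASED ON PCG DIRECTIONS

We first show that all the systems between two factorizations can be hard at once. The proof places a tridiagonal chain, as in the classical lower bounds [10], in each block of Theorem 2.

**Theorem 3.** *Assume (5). There is a linear program with $n$ variables that has the following property. Let the seed be computed at the central pair with duality measure $\mu_0$, and let the Newton systems at the central pairs with measures $\mu_0,\dots,\mu_s$ be solved in turn. Then, for every $q$ and every $j\ge1$, each of the four procedures needs*

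$$\Omega\left(n\min\left\{1/s,\sqrt{\tau/\log n}\right\}\right)$$

*iterations to find a $1/10$-solution of the $j$th system. This remains true if BFGS-P and DOUBLE may use arbitrary linear combinations of the vectors generated for all previous systems.*

*Proof.* Let $\ell=\lfloor n\min\{1/(16s),\sqrt{\tau/\log n}/4000\}\rfloor$, and define the tridiagonal matrix $J$ by

$$v^TJv=\sum_{i<\ell}(v_i-v_{i+1})^2+\ell^{-2}\|v\|^2 .$$

The $J$-orthogonal projection of $J^{-1}e_1$ onto a subspace has squared $J$-norm equal to the maximum of $v_1^2/v^TJv$ on that subspace. On $\mathbb R^\ell$ this maximum is at least $\ell$, as $v=e$ shows. For $k<\ell$, on the Krylov space $\mathcal K_k(J,e_1)=\operatorname{span}\{e_1,\dots,e_k\}$ it is at most $k$, by the Cauchy–Schwarz inequality.

Write $(\log\ell)J=O\Lambda O^T$, with $O$ orthogonal and $\Lambda$ diagonal. Let $g$ be the positive multiple of $O^Te_1$ with $g^T\Lambda^{-1}g=1$. The two estimates give

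$$\|g\|^2\le\frac{\log\ell}\ell,\qquad \operatorname{dist}_\Lambda\big(\Lambda^{-1}g,\mathcal K_k(\Lambda,g)\big)^2\ge1-\frac k\ell. \tag{9}$$

The eigenvalues of $J$ are $4\sin^2(\pi i/2\ell)+\ell^{-2}$, for $0\le i<\ell$. They lie between $(4i^2+1)/\ell^2$ and $5$. Hence $\sum_i\varphi(\lambda_i)\le5\ell\sqrt{\log\ell}$, and (6) holds.

Apply Theorem 2 with

$$\mathcal M=\Big\{(\xi,v^{(1)},\dots,v^{(s)}):\ \xi=\sum_{l=1}^s\sqrt{\mu_l}\,g^Tv^{(l)}\Big\}.$$

Fix $j\ge1$, and let $V_j$ be the $j$th block of $V$. Minimizing under this single constraint gives

$$\eta^{-1}=1+\|g\|^2\sum_{l\ne j}\mu_l/\mu_j\le1+2\sqrt n\,\|g\|^2\le2,$$

and the $j$th block of the minimizer is $\eta\mu_j^{-1/2}\Lambda^{-1}g$. By (7),

$$V_j^Tu_1^*=\beta\Lambda^{-1}g,\qquad \beta\ge\|u_1^*\|_G/6. \tag{10}$$

Let $H_l$ be the KKT matrix at the $l$th pair, and define

$$\mathcal W_k=\{u\in\mathbb R^{n+m}:V_j^Tu_1\in\mathcal K_k(\Lambda,g)\}.$$

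Since $\mathcal N$ contains $V_jv$ whenever $g^Tv=0$, the range of $V_j^TA^T$ lies in $\operatorname{span}\{g\}$. It follows that, for $k\ge1$, the matrices $\widehat P$ and $H_l$ with $l\ne j$ preserve $\mathcal W_k$, while $H_j\mathcal W_k\subseteq\mathcal W_{k+1}$. All right-hand sides lie in $\mathcal W_1$. By (3) and induction, so do all vectors generated before the $j$th system.

Thus the initial preconditioner for the $j$th system preserves $\mathcal W_k$ for $k\ge2$. By induction on $k$, the $k$th iterate lies in $\mathcal W_{k+2}$, and the $k$th residual and direction lie in $\mathcal W_{k+3}$. An update with the first $q$ current directions preserves $\mathcal W_k$ for $k\ge q+3$, so the restart does not affect these inclusions. For $k+2\le\ell/2$, (9) and (10) now yield

$$\|u_1^{(k)}-u_1^*\|_G\ge\|V_j^T(u_1^{(k)}-u_1^*)\|_\Lambda\ge\frac{\|u_1^*\|_G}{6\sqrt2}>\frac{\|u_1^*\|_G}{10}.\qquad\square$$

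We do not claim that one Newton step leads from each pair in Theorem 3 to the next. However, if the last right-hand side is arbitrary, inserting more central pairs does not help. Take $s=1$, the same $\Lambda$, and $\mathcal M=\{0\}\times\mathbb R^\ell$. For each $\mu>0$, the minimizer of $c^Tx/\mu-\sum_i\log x_i$ on $x_0+\mathcal N_0$ has equal twin coordinates. The gradient there is orthogonal to $\operatorname{range}(V)$, so this point is central. Newton systems at any number of central pairs therefore generate only vectors with $V^Tu_1=0$. The preceding argument then gives the same lower bound for the system at $\mu_1$ with $d_1=Vg$.

The next result, proved in Appendix A, shows that the factor $\sqrt{\log n}$ is the correct one.

**Theorem 4.** *Let $Q$ be diagonal, let the assumptions of Lemma 1 hold, and let $e^{-\sqrt n}\le\varepsilon<1$. Each of the four procedures finds an $\varepsilon$-solution of (2) in $O(n\min\{1,\gamma^{-1}\sqrt{\tau/\log n}\})$ iterations.*

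The two bounds match for $s=1$ and every $\tau\ge2$. They also match for every system of the sequence when $s$ and $\tau$ are fixed.

## 5 | A DIFFERENT CHOICE OF THE MATRIX *S*

The obstruction in Theorem 3 comes from the vectors used in (3). We remove it by selecting indices from the scaling ratios, in the manner of [7,9].

Let $\mathcal I$ consist of $q$ indices with the largest values of $\varphi(\delta_i)$. We take as columns of $S$ the vectors

$$\widehat P\begin{bmatrix}e_i\\0\end{bmatrix},\qquad i\in\mathcal I, \tag{11}$$

discarding those whose first blocks depend linearly on the preceding ones. Unlike the preconditioner in [9], the result is an exact CP, so PCG applies. Let $\kappa_0$ be the ratio of the extreme eigenvalues of $E^{-1}G$. It equals $1$ for diagonal $Q$.

**Theorem 5.** *For any positive semidefinite $Q$ and $1\le q\le n$, the choice (11) gives a reduced problem with condition number at most*

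$$\kappa_0\,(2+\Delta/q)^4. \tag{12}$$

*Under the assumptions of Lemma 1, for $0<\varepsilon<1$ and a suitable $q$, PCG started from zero finds an $\varepsilon$-solution with*

$$O\left(\min\left\{n,\ \big(\gamma^{-2}\tau n^2\sqrt{\kappa_0}\,\log(2/\varepsilon)\big)^{1/3}\right\}\right) \tag{13}$$

*applications of $\widehat P$ and $H$, including those that form $S$ and $HS$.*

*Proof.* Let $K=(2+\Delta/q)^2$. For $i\notin\mathcal I$ we have $\varphi(\delta_i)\le\Delta/q$, so $1/K\le\delta_i\le K$.

The first block $y_i$ of (11) satisfies $y_i^T\widehat Ev=v_i$ for all $v\in\mathcal N$. Hence the $\widehat E$-orthogonal complement of $\mathcal S$ in $\mathcal N$ consists of the vectors of $\mathcal N$ that vanish on $\mathcal I$. For such a vector $v$ and any $y\in\mathcal S$,

$$K\|v+y\|_E^2\ge\sum_{i\notin\mathcal I}\widehat E_{ii}(v+y)_i^2\ge\|v\|_{\widehat E}^2+2v^T\widehat Ey=\|v\|_{\widehat E}^2 .$$

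Also $\|v\|_E^2\le K\|v\|_{\widehat E}^2$. Therefore $\operatorname{dist}_E(v,\mathcal S)^2/\operatorname{dist}_{\widehat E}(v,\mathcal S)^2\in[1/K,K]$ for $v\ne0$.

Replacing $E$ by $G$ multiplies this ratio by a factor between the extreme eigenvalues of $E^{-1}G$. These enclose $1$, since $E^{-1}G$ has trace $n$. Item 2 of Theorem 1 gives (12).

Let $L=\sqrt{\kappa_0}\log(2/\varepsilon)$. By the Chebyshev bound for PCG, the number of applications is $O(q+(2+\Delta/q)^2L)$. Take $q=\lceil(\gamma^{-2}\tau n^2L)^{1/3}\rceil$. If $q\le n$, then $L\le q$, and Lemma 1 shows that the cost is $O(q)$. Otherwise we omit the update, and PCG terminates within $n$ iterations. □

As in [1], the update also needs $O(nq^2)$ arithmetic operations for the setup and $O(nq)$ per iteration. These are not counted in (13).

For diagonal $Q$ and central pairs, (12) is at most $256\tau^2(n/q)^4$. No correction of the same rank improves this order in the worst case.

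**Theorem 6.** *Let $\tau\ge2$ and $1\le q\le n/96$. There is a linear program with central seed and current pairs, with $\widehat\mu/\mu=\tau$, that has the following property. For every nonsingular $B$ with $\operatorname{rank}(B-\widehat B)\le2q$, the matrix $B^{-1}H$ has two positive eigenvalues whose ratio is $\Omega(\tau^2(n/q)^4)$.*

*Proof.* Apply Theorem 2 with $s=1$, $\ell=4q+2$, $\mathcal M=\{0\}\times\mathbb R^\ell$ and $\Lambda=\operatorname{diag}(KI_{2q+1},K^{-1}I_{2q+1})$, where $K>1$ and $\ell\varphi(K)=n\sqrt\tau/800$. Since $AV=0$, the pair $(H,\widehat B)$ has eigenspaces of dimension at least $2q+1$ for both $K$ and $1/K$. Each contains a nonzero null vector of $B-\widehat B$. Thus both are eigenvalues of $B^{-1}H$, and their ratio is $K^2\ge\varphi(K)^4$. □

## 6 | A LOWER BOUND FOR ARBITRARY METHODS

We now drop every restriction on the form of the solver. A *matrix-vector method* is given $Q$, $b$, $c$, the seed and current pairs with their multipliers, and the matrix $A\widehat E^{-1}A^T$. It accesses $A$ only through adaptively chosen products with $A$ and $A^T$. Randomization, storage and all other computations are free. The model covers every scheme built from $\widehat P$, $H$ and columns of $A$, including block and nested iterations.

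**Theorem 7.** *Let $\tau\ge2$ and $0<\varepsilon\le10^{-6}$. Suppose that a matrix-vector method uses at most $k$ products and finds an $\varepsilon$-solution of the Newton system with probability at least $1/2$, for every linear program with $n$ variables and all central seed and current pairs with $\widehat\mu/\mu=\tau$. Then*

$$k=\Omega\left(\min\left\{n,\ \big(\tau n^2\log(1/\varepsilon)\big)^{1/3}\right\}\right).$$

The proof hides a random orthogonal matrix in $A$. Because of (6), the order of this matrix can exceed the desired bound only by a constant factor. The next lemma, proved in Appendix B, works in that regime.

**Lemma 2.** *Let $U$ be a Haar distributed orthogonal matrix of order $N$. Let $0<\rho<1$, $\sigma=\sqrt{1-\rho^2}$, $\sigma^2\le1/128$ and $1\le k\le10^{-7}N$. Suppose that a deterministic algorithm makes at most $k$ adaptive products with $U$ or $U^T$. With probability at least $9/10$, every $v$ in the span of the vectors to which it has applied $U$ satisfies*

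$$\|e_1-(I-\rho U)v\|\ge\tfrac12\,\sigma\exp(-3k\sigma^2).$$

*Proof of Theorem 7.* Let $L=\log(1/\varepsilon)$, and set

$$N=\left\lfloor10^{-5}\min\{n,(\tau n^2L)^{1/3}\}\right\rfloor,\qquad K=512+10^{-8}N/L,\qquad \rho=\frac{K-1}{K+1}.$$

Then $\sigma^2=4K/(K+1)^2\le4/K$. We assume that $k\le10^{-10}N$ and derive a contradiction.

*The instance.* Take $s=1$ and $\Lambda=\operatorname{diag}(KI_N,K^{-1}I_N)$. Condition (6) holds, since $2N\sqrt K\le46N+2\sqrt{N^3/L}\le n\sqrt\tau/800$. With $U$ as in Lemma 2, let

$$C=[\,I+U\quad I-U\,],\qquad \mathcal M=\{(\xi,v):Cv=\sqrt{2\tau}\,\xi e_1\}.$$

Let $A_0$ have full row rank and null space $\mathcal N_0+\operatorname{span}\{w\}+\operatorname{range}(V)$. Choose a vector $a$ orthogonal to $\mathcal N_0$ and $\operatorname{range}(V)$, with $a^Tw=1$. Then

$$A=\begin{bmatrix}A_0\\CV^T-\sqrt{2\tau}\,e_1a^T\end{bmatrix}$$

has full row rank and the null space required in Theorem 2.

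Because $CC^T=4I$, $\Theta_0V=V$ and $V^Tx_0=0$, neither $A\Theta_0^{-1}A^T$ nor $b$ depends on $U$. The multipliers do not depend on $U$ either, since $z_1-z_0\in\operatorname{range}(A_0^T)$. Thus the method learns about $U$ only from its products, and each can be simulated by one product with $U$ or $U^T$. By averaging, we may fix its random choices so that it succeeds with probability at least $1/2$ over $U$.

*The solution.* We use a Cayley-type change of variables, similar to that of Eyre and Milton [16]. For $v=(v',v'')$, put

$$h_\pm=(K^{-1/2}v''\pm K^{1/2}v')/\sqrt2 .$$

Then $\|v\|_\Lambda^2=\|h_+\|^2+\|h_-\|^2$ and $Cv=(\sqrt2/\sigma)\,[(I-\rho U)h_++(\rho I-U)h_-]$. The constraint defining $\mathcal M$ becomes

$$h_++Th_-=\xi\sqrt\tau\,\sigma y,\qquad y=(I-\rho U)^{-1}e_1,\qquad T=(I-\rho U)^{-1}(\rho I-U).$$

The matrix $T$ is orthogonal. Hence the minimizer for $\xi=1$ has $h_+=\sqrt\tau\,\sigma y/2$, and $\eta=\sigma^2\|y\|^2/2$.

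Let $\tilde h$ be the vector $h_+$ associated with $V^Tu_1$, where $u$ is the output of the method. If $u$ is an $\varepsilon$-solution, (7) shows that some multiple $\tilde y$ of $\tilde h$ satisfies

$$\|\tilde y-y\|\le4(1+\eta)\varepsilon/\sigma. \tag{14}$$

To bound $\eta$, we use the following consequence of Weyl's formulas [17, Chapter 3]. Apart from at most one eigenvalue $1$ and one eigenvalue $-1$, the eigenvalues of $U$ form pairs $\exp(\pm\mathrm i\vartheta)$, whose angles have mean density at most $N/\pi$ on $(0,\pi)$. The function $\sigma^2/|1-\rho\exp(\mathrm i\vartheta)|^2$ has integral $\pi$ on this interval and equals $K$ and $1/K$ at its ends. By invariance under conjugation,

$$\mathbb E\,[2\eta]\le(2N+K+1)/N\le3 .$$

Thus $\eta\le6$ with probability at least $3/4$.

*From the error to a residual.* Let $t=\lceil\sigma^{-2}\rceil\le K$. After the method stops, apply $U$ to $U^i\tilde h$ and $U^ie_1$ for $0\le i<t$. The total number of products is at most $k+2t\le10^{-7}N$. Define the polynomials

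$$p(\lambda)=(1+\lambda+\dots+\lambda^{t-1})/t,\qquad p_1(\lambda)=(1-p(\lambda))/(1-\lambda).$$

The vector $v=p(\rho U)\tilde y+p_1(\rho U)e_1$ lies in the span considered in Lemma 2, and

$$e_1-(I-\rho U)v=t^{-1}\big(I-(\rho U)^t\big)(y-\tilde y).$$

With probability at least $1/2-1/4-1/10>0$, the method succeeds, $\eta\le6$, and the conclusion of Lemma 2 holds. Since $k\sigma^2\le0.04L$ and $t\sigma^2\le129/128$, (14) then gives

$$56\,\varepsilon\sigma\ge\tfrac12\sigma\exp\big(-3(k+2t)\sigma^2\big)\ge\tfrac12\sigma\,\varepsilon^{0.12}\exp(-6.05).$$

This implies $\varepsilon^{0.88}\ge2\cdot10^{-5}$, which is false for $\varepsilon\le10^{-6}$. □

## 7 | CONCLUSIONS

We have determined the worst-case value of a seed CP for problems with diagonal Hessian and feasible, well-centered iterates. After one halving of the duality measure, and at a small fixed tolerance, the updates of [1] leave the iteration count at $\Theta(n/\sqrt{\log n})$. The same formula with the vectors (11) needs $\Theta(n^{2/3})$ products, and no matrix-vector method improves this order.

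These worst-case results do not conflict with the savings measured in [1], which concern particular problems and depend partly on rounding effects. Our hard instances are not required to be sparse, and the lower bounds concern the solution of the KKT systems rather than that of problem (1). We have not tested (11) numerically. It remains open whether the dependence on $\kappa_0$ and $\gamma$ in (13) is optimal.

## APPENDIX A

### PROOF OF THEOREM 4

We annihilate outlying eigenvalues, following Axelsson and Lindskog [18], and choose the lower threshold by averaging over scales.

By Theorem 1, it suffices to consider PCG with (3) for an arbitrary, possibly empty, $S$. It terminates within $n$ iterations. Let $\lambda_i$ be the reduced eigenvalues and let $D=2n\sqrt\tau/\gamma$. Since $G=E$, Cauchy interlacing and item 2 of Theorem 1 show that the $i$th largest eigenvalue above $1$ is at most the $i$th largest ratio $\delta_l$. The symmetric statement holds below $1$. Hence $\sum_i\varphi(\lambda_i)\le\Delta\le D$.

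The starting guess has relative error at most $\max_i|1-\lambda_i|\le(D+2)^2$. It therefore suffices to find a polynomial of degree $O(D/\sqrt{\log D})$ that equals $1$ at zero and has modulus at most $\varepsilon'=\varepsilon/(D+2)^2$ at every $\lambda_i$.

Let $\beta=2+\sqrt{\log D}$. At most $D/\sqrt{\log D}$ eigenvalues exceed $\beta^2$. For each of them we take the factor $1-\lambda/\lambda_i$, which has modulus at most $1$ on $[0,\beta^2]$.

Put $\sigma_i=\sqrt{\lambda_i}$. If $\sigma_i\le1/2$, then $1/\sigma_i\le4\varphi(\lambda_i)$. Define $h(a)=\sum_{\sigma_i<a}(2+\log(a/\sigma_i))$ and $j_0=\lfloor\frac14\log_2D\rfloor$. Then

$$\sum_{j=1}^{j_0}2^jh(2^{-j})\le\sum_{\sigma_i\le1/2}\frac1{\sigma_i}\sum_{l\ge0}2^{-l}\big(2+(l+1)\log2\big)\le28D .$$

Thus some $a\in[D^{-1/4},1/2]$ satisfies $h(a)/a\le28D/j_0$.

Let $r=\lceil3\beta/a\rceil$, and define the polynomial $F$ of degree $r-1$ by

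$$F(\beta^2\sin^2\vartheta)=\left(\frac{\sin r\vartheta}{r\sin\vartheta}\right)^2 .$$

We have $F(0)=1$ and $0\le F(\lambda)\le a^2/(9\lambda)$ on $[a^2,\beta^2]$. For each $\sigma_i<a$ we take the factor

$$(1-\lambda/\lambda_i)\,F(\lambda)^{1+\lceil\log(a/\sigma_i)\rceil},$$

which vanishes at $\lambda_i$ and has modulus at most $1$ on $[a^2,\beta^2]$. Finally, we take the factor $F^{\lceil\log(1/\varepsilon')\rceil}$.

The product of all these factors has the required values. Since $\log(1/\varepsilon')=O(\sqrt D)$, its degree is at most

$$\frac D{\sqrt{\log D}}+4\beta\left(\frac{28D}{j_0}+D^{1/4}\big(1+\log(1/\varepsilon')\big)\right)=O\left(\frac D{\sqrt{\log D}}\right).\qquad\square$$

## APPENDIX B

### PROOF OF LEMMA 2

At each stage the algorithm knows $U$ on a subspace $\mathcal V$, initially $\{0\}$. Conditionally on the past, $U$ is a Haar distributed isometry from $\mathcal V^\perp$ to $(U\mathcal V)^\perp$. This standard consequence of invariance is also used in [11].

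After removing known components and replacing redundant products by new ones, we may assume that there are exactly $k$ steps. Each reveals unit vectors $v\in\mathcal V^\perp$ and $w=Uv\in(U\mathcal V)^\perp$, and adds $v$ to $\mathcal V$. One of $v,w$ is determined by the past. The other is uniform on the unit sphere of a space of dimension $\nu\ge N/2$.

*Two quantities to follow.* Since $x^T(I-\rho U)x>0$ for $x\ne0$, we have $\mathbb R^N=\mathcal V^\perp\oplus(I-\rho U)\mathcal V$. Let $F$ be the projector onto the first summand along the second. Define

$$f=Fe_1,\qquad \Gamma=\rho F|_{(U\mathcal V)^\perp},\qquad \Omega=I-\Gamma^T\Gamma .$$

Initially $\|f\|=1$ and $\operatorname{tr}\Omega=N\sigma^2$.

For $a\in(U\mathcal V)^\perp$ there is $x\in\mathcal V$ with $\Gamma a+x=\rho(a+Ux)$. Both sums are orthogonal, so $\|\Gamma\|\le\rho$ and $0\preceq\Omega\preceq I$.

Similarly, if $r\in e_1+(I-\rho U)\mathcal V$, then $f+x=r+\rho Ux$ for some $x\in\mathcal V$. Hence

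$$\|f\|^2+\|x\|^2\le(\|r\|+\rho\|x\|)^2\le\|r\|^2/\sigma^2+\|x\|^2,$$

and $\|r\|\ge\sigma\|f\|$. It remains to bound the final value of $\|f\|$ from below.

*One step.* Primes denote quantities after a step. Let $\bar f=f/\|f\|$, with $\bar f=0$ if $f=0$, and set

$$\alpha=v^T\Gamma w,\quad \omega=w^T\Omega w,\quad \zeta=v^T\Gamma\Omega w,\quad \chi=(v^T\bar f)(\bar f^T\Gamma w),\quad \psi=(v^T\bar f)^2\omega .$$

Modulo $(I-\rho U)\mathcal V'$ we have $v\equiv\rho w\equiv\Gamma w$. Therefore, for $x\in\mathcal V^\perp$,

$$F'x=x+t(\Gamma w-v),\qquad t=\frac{v^Tx}{1-\alpha},\qquad \|F'x\|^2=\|x+t\Gamma w\|^2-t^2 .$$

Since $F'F=F'$, the choice $x=f$ gives

$$\|f'\|^2=\|f\|^2\left(1+\frac{2\chi}{1-\alpha}-\frac\psi{(1-\alpha)^2}\right). \tag{15}$$

The choice $x=\Gamma a$, with $a\in(U\mathcal V')^\perp$, gives $a^T\Omega'a=(a+tw)^T\Omega(a+tw)$. Here $t=g^Ta/(1-\alpha)$, where $g=\Gamma^Tv-\alpha w$ is orthogonal to $w$ and $\|g\|^2\le1-\alpha^2$. Summing over an orthonormal basis of $(U\mathcal V')^\perp$, we obtain

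$$\operatorname{tr}\Omega'=\operatorname{tr}\Omega-\omega+\frac{2(\zeta-\alpha\omega)}{1-\alpha}+\frac{\omega\|g\|^2}{(1-\alpha)^2}\le\operatorname{tr}\Omega+\frac{2\zeta}{1-\alpha}. \tag{16}$$

*Summing the steps.* The quantities $\alpha,\zeta,\chi$ are bilinear forms in $(v,w)$ of norm at most $1$. They have conditional mean zero and conditional variance at most $1/\nu$.

As a function of the random vector, $\psi$ is a positive semidefinite quadratic form with norm at most $1$ and trace at most $\operatorname{tr}\Omega$. On the unit sphere, a form with symmetric matrix $M$ has mean $\operatorname{tr}M/\nu$ and variance at most $2\operatorname{tr}(M^2)/\nu^2$. Thus $\psi$ has conditional mean $\bar\psi\le\operatorname{tr}\Omega/\nu$ and conditional variance at most $2/\nu$.

Let $\delta=1/100$. Apply the inequalities of Kolmogorov and Markov to the four martingale difference sequences $\alpha$, $\zeta$, $\chi$ and $\psi-\bar\psi$. With probability at least $1-32k/(N\delta^2)\ge9/10$, each sequence has all partial sums bounded by $\delta$ in modulus, and sum of squares at most $\delta^2$. We work on this event.

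By (16), each step increases $\operatorname{tr}\Omega$ by at most $2\zeta+4|\zeta\alpha|$. Hence $\operatorname{tr}\Omega\le N\sigma^2+1$ throughout. It follows that $\bar\psi\le2\sigma^2+2/N$ and $\psi\le1/8$ at every step.

The factor in (15) is at least $1+Y$, where $Y=2\chi-4|\chi\alpha|-2\psi\ge-1/2$. We have $\log(1+Y)\ge Y-Y^2$ and $Y^2\le18\chi^2+\psi$. Summing over the $k$ steps gives

$$\log\|f\|^2\ge-2\delta-22\delta^2-3\left(\delta+2k\sigma^2+2k/N\right)\ge-1-6k\sigma^2 .$$

Therefore $\|f\|\ge\frac12\exp(-3k\sigma^2)$, as required. □
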